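# Sharp regret exponents of resampled portfolio estimators under normal returns with known covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Michaud's resampled portfolio is meant to be less sensitive to estimation error than the Markowitz portfolio. We determine how large its advantage can be, for $n$ assets with normal returns, known covariance matrix and a quadratic mean-variance objective. Let $\mathcal R_{cl}$ and $\mathcal R_{re}$ be the expected regrets of the two estimators, multiplied by sample size and risk aversion. For large $n$, every long-only market in which $\mathcal R_{cl}$ exceeds a fixed power of $\log n$ satisfies $\mathcal R_{re}/n\ge(\mathcal R_{cl}/n)^{4/3}$ up to a power of $\log n$. The means and correlations are arbitrary. The exponent $4/3$ is sharp, so the largest possible gain in this range is a factor $n^{1/3+o(1)}$. Under arbitrary linear constraints the sharp exponent is $2$.

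**Keywords:** portfolio optimization, resampling, bagging, noise stability

**AMS subject classification:** 62F40, 62P05, 60G15, 90C31

## 1 Introduction

The resampling method of Jorion [8] and Michaud [14] solves the Markowitz problem on simulated histories and averages the solutions. Schöttle and Werner [17] studied this average as a statistical estimator and placed it beside the classical and the robust portfolio estimator. Their criterion is consistency, which does not distinguish between estimators with the same limit. In this paper we ask how much smaller the error of the resampled estimator can be than that of the classical one in the same market.

We allow any sample size and let the number $n$ of assets be large. In return, our model is narrower than that of [17]: returns are normal, only the mean is estimated, and risk enters the objective as a variance. Regret is scaled so that the classical regret $\mathcal R_{cl}$ lies between $0$ and $n/2$. The main result, Theorem 4.9, states that in every long-only market with $n$ large enough

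$$\mathcal R_{cl}\ge(\log n)^{150}\quad\Longrightarrow\quad \mathcal R_{re}\ge\frac{\mathcal R_{cl}^{4/3}}{n^{1/3}(\log n)^{150}}.$$

Proposition 5.1 shows that only the logarithms can be improved in this bound. We have not optimized them, and the theorem is a statement about exponents, without numerical content for markets of realistic size.

Most comparisons of resampling with Markowitz optimization are empirical or simulated, see for example Fletcher and Hillier [6] and Anderson and Nguyen [1]. Frahm [7] gives a qualitative theory of which investors benefit. Lam [11] proves that smooth modifications of empirical optimization bring no first-order improvement when the dimension is fixed and the sample size tends to infinity. In statistics, resampling is a parametric form of Breiman's bagging [3]. Bühlmann and Yu [4] computed its effect on thresholding rules. Koriyama et al. [10] obtained exact risk asymptotics for subsampled convex estimators under isotropic Gaussian designs. The tools closest to ours come from Chatterjee's theory of chaos in Gaussian optimization [5], whose main concern is upper bounds on the overlap of two correlated optimizers. We need a lower bound on such an overlap. To our knowledge, no sharp bound of this kind was available for arbitrary correlations.

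The paper makes three contributions. First, Section 3 expresses the resampled regret through the noise stability of a projection. A standard Hermite argument then gives the exponent $2$. Second, Section 4 lowers the exponent to $4/3$ for every polytope with at most $n$ vertices, however ill-conditioned. This is the core of the paper. Third, Section 5 constructs markets that attain both exponents. We begin in Section 2 with the model and the Gaussian tools.

## 2 Mathematical framework

This section defines the market, the two estimators and their regret. It also lists the known results used later.

### 2.1 Market setting and portfolio estimators

**Assumption 2.1.** *The returns $R_1,\dots,R_S\in\mathbb R^n$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma$ is known and positive definite. The feasible set $X\subset\{x: x^T\mathbf 1=1\}$ is a non-empty compact polytope. The market is called* long-only *if $X=\Delta_n:=\{x\ge0: x^T\mathbf 1=1\}$.*

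**Definition 2.2.** *For a risk aversion $\gamma>0$, let $x^*(m)$ minimize $F(x,m):=\frac\gamma2x^T\Sigma x-m^Tx$ over $X$. With the sample mean $\hat\mu$, the* classical *and the* resampled portfolio estimator *are*

$$x_{cl}:=x^*(\hat\mu),\qquad x_{re}:=\mathbf E[x^*(\tilde\mu)\mid\hat\mu],\quad\text{where }\tilde\mu\mid\hat\mu\sim\mathcal N(\hat\mu,\Sigma/S).$$

*Their* regrets *are*

$$\mathcal R_{cl}:=\gamma S\,\mathbf E\big[F(x_{cl},\mu)-F(x^*(\mu),\mu)\big],\qquad \mathcal R_{re}:=\gamma S\,\mathbf E\big[F(x_{re},\mu)-F(x^*(\mu),\mu)\big].$$

As in Definition 5.1 of [17], $x_{re}$ is the exact average over simulated histories of length $S$.

**Notation 2.3.** *We write $\ell:=\log n$ and assume throughout that $n$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants, and $\Pi_K$ is the Euclidean projection onto $K$. The vectors $U,U'$ are jointly normal, each standard, with $\mathbf E[U'U^T]=I/2$. A function without an argument is evaluated at $U$, and $Th:=\mathbf E[h(U')\mid U]$. For a vector field $h$ we put*

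$$\operatorname{Var}h:=\mathbf E|h-\mathbf Eh|^2,\qquad \Gamma(h):=\mathbf E\langle h(U)-\mathbf Eh,\,h(U')-\mathbf Eh\rangle .$$

### 2.2 Gaussian tools

We use the following standard facts, see [12], [15] and [16].

- Integration by parts gives $\mathbf E[hU^T]=\mathbf E\,Dh$, where $Dh$ is the Jacobian.
- Poincaré's inequality states $\operatorname{Var}\varphi\le\mathbf E|\nabla\varphi|^2$.
- An $L$-Lipschitz function satisfies $\mathbf P(\varphi-\mathbf E\varphi>t)\le e^{-t^2/(2L^2)}$.
- If $\mathbf P(U\in G)\ge\frac12$, then $\mathbf P(\operatorname{dist}(U,G)>t)\le e^{-t^2/2}$.
- A continuous martingale with $M_0=0$ satisfies $\mathbf P(M_1>t,\ \langle M\rangle_1\le v)\le e^{-t^2/(2v)}$.

For a polytope $K$, the Jacobian of $\Pi_K$ is almost everywhere the orthogonal projector onto the direction space of the smallest face containing the image point, cf. [13].

**Lemma 2.4.** *Let $h,\tilde h:\mathbb R^n\to\mathbb R^n$ be $1$-Lipschitz. Then*

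1. $\operatorname{Var}(Th)\le\Gamma(h)\le\operatorname{Var}h\le\mathbf E\|Dh\|_F^2\le n$ *and* $\|\mathbf E\,Dh\|_F^2\le2\Gamma(h)$,
2. $\Gamma(\tilde h)\le2\Gamma(h)+2\mathbf E|\tilde h-h|^2$,
3. $\mathbf E\langle Dh(U),D\tilde h(U')\rangle_F\le4\ell\,(\Gamma(h)+\Gamma(\tilde h))+1/n$.

*Proof.* For $j\ge1$, let $\beta_j$ and $\tilde\beta_j$ be the squared $L^2$ norms of the Hermite components of degree $j$. The first four quantities in part 1 are the sums of the $\beta_j$ with weights $4^{-j}$, $2^{-j}$, $1$ and $j$, and $\|\mathbf E\,Dh\|_F^2=\beta_1$. This gives parts 1 and 2.

The left side of part 3 is at most $\sum_jj2^{-j}(\beta_j+\tilde\beta_j)$. The terms with $j\le4\ell$ contribute at most $4\ell(\Gamma(h)+\Gamma(\tilde h))$. The others contribute at most $8n\ell\,2^{-4\ell}\le1/n$. □

## 3 Resampling under general constraints

We first write both estimators in terms of one projection. A bound for all feasible sets follows at once.

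### 3.1 Portfolio estimators as projections

Put

$$K:=\gamma\sqrt{S/2}\;\Sigma^{1/2}X,\qquad\theta:=\sqrt{S/2}\;\Sigma^{-1/2}\mu,$$

$$a(u):=\Pi_K(\theta+u),\qquad V:=\operatorname{Var}a,\qquad\Gamma:=\Gamma(a).\tag{3.1}$$

**Lemma 3.1.** *Let $L(z):=|z-\theta|^2-\operatorname{dist}(\theta,K)^2$ and $L_0:=L(\mathbf Ea)\ge0$. Then*

$$\mathcal R_{re}=L_0+\Gamma,\qquad\mathcal R_{cl}\le L_0+V,\qquad\mathcal R_{cl}\le n/2 .$$

*Proof.* For $z=\gamma\sqrt{S/2}\,\Sigma^{1/2}x$ we have $\gamma S\,[F(x,\mu)-F(x^*(\mu),\mu)]=L(z)$. Let $Y,Z,Z'$ be independent and standard normal. In the new coordinates the two estimators are $a(Y/\sqrt2)$ and $\mathbf E[a((Y+Z)/\sqrt2)\mid Y]$. The formula for $\mathcal R_{re}$ follows with $U=(Y+Z)/\sqrt2$ and $U'=(Y+Z')/\sqrt2$.

The point $a(sy)$ minimizes $L(z)-2s\langle y,z\rangle$ over $K$. For $0<s<t$, compare $a(sy)$ with $a(ty)$ in both problems and add the two inequalities with weights $t$ and $s$. This gives $L(a(sy))\le L(a(ty))$, hence $\mathcal R_{cl}\le\mathbf EL(a(Y))=L_0+V$.

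Finally, with $\delta=a(y)-a(0)$, strong convexity gives $L(a(y))\le2\langle y,\delta\rangle-|\delta|^2\le|y|^2$. Take $y=Y/\sqrt2$. □

### 3.2 The quadratic bound

**Proposition 3.2.** *We have $\Gamma\ge V^2/(2n)$. Under Assumption 2.1, therefore, $\mathcal R_{re}\ge\mathcal R_{cl}^2/(8n)$.*

*Proof.* As $Da$ is a projector, Lemma 2.4 yields $V\le\operatorname{tr}\mathbf E\,Da\le\sqrt n\,\|\mathbf E\,Da\|_F\le\sqrt{2n\Gamma}$. By Lemma 3.1, either $V\ge\mathcal R_{cl}/2$ or $L_0\ge\mathcal R_{cl}/2\ge\mathcal R_{cl}^2/n$. □

## 4 Resampling under long-only constraints

In this section $K=\operatorname{conv}(v_1,\dots,v_n)\subset\mathbb R^n$ and $\theta$ are arbitrary, and $a,V,\Gamma$ are given by (3.1). Translating $K$ and $\theta$ together, we assume $\mathbf Ea=0$.

The idea is that if about $k$ vertices are active at $U$, then the direction of each is active at $U'$ with conditional probability at least about $(k/n)^{1/3}$. These contributions cannot simply be added, because correlated assets may share a direction. We therefore first remove the shared directions, at a cost controlled by $\Gamma$.

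### 4.1 Restriction to subspaces

Define $g(z):=\max_i\langle v_i,\theta+z\rangle$ and the *slacks* $s_i(z):=g(z)-\langle v_i,\theta+z\rangle\ge0$. For a subspace $E$ with orthogonal projector $P_E$, let

$$f_E(u):=\min_{z\in E}\big\{\tfrac12|u-z|^2+g(z)\big\}.$$

Denote the minimizer by $r_E(u)$, and put $a_E(u):=u-r_E(u)$, $H_E:=Da_E$ and $\nu_E:=g(r_E)$. For $E=\mathbb R^n$ we drop the index. Moreau's decomposition shows that this agrees with (3.1), so $\mathbf Er=0$.

We use the basic properties of proximal maps, see [2]. We have $\nabla f_E=a_E$, and $u\mapsto r_E(u)-u/2$ is $\frac12$-Lipschitz. Equivalently,

$$|a_E(u)-a_E(u')|^2\le\langle a_E(u)-a_E(u'),\,u-u'\rangle.\tag{4.1}$$

Almost everywhere $H_E$ is symmetric, $0\preceq H_E\preceq I$, and $H_E$ is the identity on $E^\perp$. From $\nu_E=f_E-\frac12|a_E|^2$ we obtain

$$\nabla\nu_E=(I-H_E)a_E,\qquad\operatorname{Var}\nu_E\le\mathbf E|a_E|^2.\tag{4.2}$$

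The optimality condition provides measurable *weights* $x(u)\in\Delta_n$ such that $P_Ea_E=\sum_ix_iP_Ev_i$, and $x_i=0$ unless $s_i(r_E)=0$. For all $z\in E$ it follows that

$$\sum_ix_is_i(z)=g(z)-g(r_E)-\langle a_E,z-r_E\rangle.\tag{4.3}$$

In particular, for a subspace $E'\subset E$,

$$f_{E'}-f_E=\tfrac12|a_{E'}-a_E|^2+\sum_ix_is_i(r_{E'}).\tag{4.4}$$

The next lemma is a Jensen inequality that tolerates dependence. It resembles the dimension bounds for exp-concave risk minimization [9] and is proved by the usual heat flow interpolation.

**Lemma 4.1.** *Let $\varphi(u,\omega)$ be convex on $\mathbb R^d\times\mathbb R^p$ and uniformly Lipschitz in $\omega$, and let $\varphi(u,\omega)-\frac12|u|^2$ be concave in $u$. Let $Y$ be standard normal, and let $\eta$ be a centered square integrable vector that may depend on $Y$. Then*

$$\mathbf E\varphi(Y,0)\le\mathbf E\varphi(Y,\eta)+p/2.$$

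*Proof.* Convolving $\varphi$ with a narrow normal density and adding a small multiple of $|\omega|^2$ changes both sides arbitrarily little. So we may assume that $\varphi$ is smooth with bounded second derivatives, that $\varphi_{uu}\preceq I$, and that $\varphi_{\omega\omega}$ is uniformly positive definite. Subtracting a linear function of $\omega$ changes neither side. Hence we may also assume that $\omega\mapsto\mathbf E\varphi(Y,\omega)$ is minimal at $0$.

Let $\Phi(t,u,\omega):=\mathbf E\varphi(u+\sqrt{1-t}\,Y,\omega)$ and $\chi_t(u):=\min_\omega\Phi(t,u,\omega)$. At the minimizer,

$$\partial_t\chi_t=-\tfrac12\operatorname{tr}\Phi_{uu},\qquad\nabla^2\chi_t=\Phi_{uu}-A,\qquad A:=\Phi_{u\omega}\Phi_{\omega\omega}^{-1}\Phi_{\omega u}.$$

Convexity gives $A\preceq\Phi_{uu}\preceq I$, and $A$ has rank at most $p$. Therefore $\frac{d}{dt}\mathbf E\chi_t(\sqrt t\,Y)=-\frac12\mathbf E\operatorname{tr}A\ge-p/2$. The claim follows from $\chi_0(0)=\mathbf E\varphi(Y,0)$ and $\chi_1(Y)\le\varphi(Y,\eta)$. □

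**Lemma 4.2.** *If $E$ has codimension $p$, then $\frac12\mathbf E|a_E-a|^2\le\mathbf Ef_E-\mathbf Ef\le p$.*

*Proof.* The first inequality follows from (4.4). For $u\in E$ and $\omega\in E^\perp$ let $\varphi(u,\omega):=\min_{z\in E}\{\frac12|u-z|^2+g(z+\omega)\}$. Then $\mathbf Ef_E=\mathbf E\varphi(P_EU,0)+p/2$. The vector $\eta:=(I-P_E)r$ is centered, and the choice $z=P_Er$ shows $\varphi(P_EU,\eta)\le f$. Now apply Lemma 4.1. □

### 4.2 Choice of subspaces

Up to and including Lemma 4.7 we assume

$$V\ge\ell^{140}\max(1,\Gamma).\tag{4.5}$$

By Proposition 3.2 this implies $\Gamma\ge1/n$. The mean slacks are $\bar s_i:=\mathbf Es_i(r)=\mathbf E\nu-\langle v_i,\theta\rangle$.

**Lemma 4.3.** *There is a subspace $E_1$ of codimension $p_1\le12\Gamma$ such that $|P_{E_1}v_i|\le10\sqrt\ell\,\bar s_i+2\sqrt V$ for all $i$.*

*Proof.* The event $G:=\{s_i(r)\le n^7\bar s_i\text{ for all }i\}$ has $\mathbf P(G^c)\le n^{-6}$. Let

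$$A:=\mathbf E[1_G\,rU^T]=I-\mathbf EH-\mathbf E[1_{G^c}\,rU^T].$$

As $r$ is centered and $1$-Lipschitz, $\mathbf E|r|^4\le Cn^2$. By Bessel's inequality, the last matrix has squared Frobenius norm at most $\mathbf E[1_{G^c}|r|^2]\le Cn^{-2}$. Thus $\|A-I\|_F^2\le3\Gamma$ by Lemma 2.4, and at most $12\Gamma$ singular values of $A$ are below $\frac12$. Let $E_1$ be spanned by the left singular vectors belonging to the others. Then $|P_{E_1}v_i|\le2|A^Tv_i|$.

We have $\langle v_i,r\rangle=\bar s_i+(\nu-\mathbf E\nu)-s_i(r)$. For a unit vector $z$, (4.2) gives

$$|\langle A^Tv_i,z\rangle|\le\bar s_i+\sqrt V+4\sqrt\ell\,\bar s_i+n^7\bar s_i\,\mathbf E\big(|\langle z,U\rangle|-4\sqrt\ell\big)_+\le5\sqrt\ell\,\bar s_i+\sqrt V.\qquad□$$

From now on the indices $1$ and $2$ on $P,f,r,a,H,\nu$ refer to subspaces $E_1$ and $E_2$, and **the weights $x_i$ are those of $E_1$**. We define $E_2$ as the span of the eigenvectors of $\mathbf EH_1$ with eigenvalue at most $\ell^{-48}$. Then $E_2\subset E_1$. If $p_2$ is its codimension, Lemmas 2.4 and 4.2 give successively

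$$\Gamma(a_1)\le50\,\Gamma,\qquad p_2\le100\,\ell^{96}\,\Gamma,\qquad\Gamma(a_2)\le\ell^{97}\,\Gamma.\tag{4.6}$$

By (4.5), $p_1\le p_2=o(V)$. With $k:=\mathbf E\operatorname{tr}H_1$, the same lemmas therefore yield

$$\mathbf E|a_1|^2\le2V,\qquad\mathbf E|a_2|^2\le2V,\qquad V/2\le\operatorname{Var}a_1\le k\le n.\tag{4.7}$$

Write $P_2v_i=b_iu_i$ with $b_i\ge0$ and unit vectors $u_i\in E_2$. The *mass* of a random index set $\mathcal I$ is

$$\mathbf M(\mathcal I):=\mathbf E\sum_{i\in\mathcal I}x_ib_i .$$

Indices with $b_i=0$ carry no mass and are left out of all index sets.

**Lemma 4.4.** *The sum $m:=\sum_ix_i|P_1v_i|$ satisfies $\mathbf Em\le C\sqrt\ell\,k$ and $\mathbf Em^2\le n^4$. The set of all indices has mass at least $k/\ell$.*

*Proof.* Let $\zeta:=\sum_ix_i\bar s_i=\mathbf E\nu-\nu_1+\langle a_1,r_1\rangle\ge0$. Integration by parts gives $\mathbf E\langle a_1,r_1\rangle=k-\mathbf E|a_1|^2$, and $f\le f_1$ gives $\mathbf E\nu-\mathbf E\nu_1\le\frac12\mathbf E|a_1|^2$. Hence $\mathbf E\zeta\le k$. By (4.2), $\nabla\zeta=H_1r_1$, so $\operatorname{Var}\zeta\le\mathbf E|r_1|^2\le6n$. Both bounds on $m$ now follow from $m\le10\sqrt\ell\,\zeta+2\sqrt V$.

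For the total mass, note that

$$k/2\le k-p_2\le\operatorname{tr}(P_2\,\mathbf EH_1)=\mathbf E\langle P_2a_1,U\rangle=\mathbf E\sum_ix_ib_i\langle u_i,U\rangle .$$

The right side is at most $4\sqrt\ell\,\mathbf E\sum_ix_ib_i+\mathbf E[m\,(\max_i\langle u_i,U\rangle-4\sqrt\ell)_+]$. By the Cauchy–Schwarz inequality, the last term is at most $n^2\cdot n^{-7/2}\le1$. □

### 4.3 Properties of the active vertices

We show first that the contributions of most active vertices can be added, up to logarithmic factors.

**Lemma 4.5.** *There is an index set $\mathcal I$, depending on $U$, whose complement has mass at most $3k/\ell^2$ and which has the following property. Almost surely, for all matrices $0\preceq Q\preceq I$,*

$$\sum_{i\in\mathcal I}x_ib_i\,1\{u_i^TQu_i\ge\ell^{-4}\}\le\ell^{36}\operatorname{tr}(H_1P_2QP_2).\tag{4.8}$$

*Proof.* *Step 1:* Put

$$e_i:=P_1(v_i-a_1)=\sum_jx_jP_1(v_i-v_j),\qquad N:=\sum_{i:\,e_i\ne0}x_i\frac{e_ie_i^T}{|e_i|}.$$

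Then $\mathbf E\operatorname{tr}N\le2\mathbf Em\le\ell k$. The Lipschitz function $s_j(r_1)-s_i(r_1)$ has gradient $(I-H_1)P_1(v_i-v_j)$, which vanishes almost everywhere on its zero set. Hence $H_1e_i=e_i$ almost surely whenever $x_i>0$. Let $B$ be the spectral projector of $N$ for the eigenvalues above $\ell^{27}$. We conclude that

$$(I-B)N(I-B)\preceq\ell^{27}H_1.\tag{4.9}$$

*Step 2:* We show that $r_1$ is almost constant in the directions of $B$. Let $|z-U|\le\ell$ and $\delta:=r_1(U)-r_1(z)$. Apply (4.3) at $U$ to the point $r_1(z)$ and at $z$ to the point $r_1(U)$. Both expressions are non-negative, and adding them gives

$$\sum_ix_is_i(r_1(z))\le\langle a_1(U)-a_1(z),\delta\rangle\le\tfrac14|U-z|^2\le\ell^2/4 .$$

For $x_i>0$ we have $\langle e_i,\delta\rangle=s_i(r_1(z))-\sum_jx_js_j(r_1(z))$. Therefore

$$\delta^TN\delta\le|\delta|\sum_ix_i|\langle e_i,\delta\rangle|\le\ell^3,$$

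and so $|B\delta|\le\ell^{-12}$.

*Step 3:* Fix a unit vector $u\in E_2$. By (4.1), a change of measure and the Cauchy–Schwarz inequality,

$$\mathbf E|a_1(U+u)-a_1(U)|^2\le\int_0^1\mathbf E\,u^TH_1(U+tu)u\,dt\le\big(e\cdot\mathbf E\,u^TH_1u\big)^{1/2}\le2\ell^{-24}.$$

So the closed set $\{z:|a_1(z+u)-a_1(z)|\le2\ell^{-12}\}$ has probability at least $\frac12$. Except with probability $e^{-(\ell-1)^2/2}$, it contains a point $z$ with $|z-U|\le\ell-1$. Write

$$u=[r_1(z+u)-r_1(z)]+[a_1(z+u)-a_1(z)].$$

Step 2, applied to $z$ and $z+u$, gives $|Bu|\le4\ell^{-12}$. Consequently $\max_i|Bu_i|\le4\ell^{-12}$ with probability at least $1-n^{-4}$.

*Step 4:* Since $BNB=BN$ and $P_2e_i=b_iu_i-P_2a_1$,

$$\sum_{i:\,e_i\ne0}x_i\frac{|P_2Be_i|^2}{|e_i|}=\operatorname{tr}(P_2BN)\le\sum_ix_i|BP_2e_i|\le m\max_i|Bu_i|+|a_1| .$$

By Step 3 and Lemma 4.4, the expectation is at most $4\ell^{-12}\mathbf Em+1+\sqrt{2V}\le\ell^{-11}k$. Together with $\mathbf E\operatorname{tr}N\le\ell k$, the Cauchy–Schwarz inequality yields $\mathbf E\sum_ix_i|P_2Be_i|\le\ell^{-5}k$. The vectors $w_i:=P_2(I-B)e_i$ thus satisfy $\mathbf E\sum_ix_i|w_i-b_iu_i|\le2\ell^{-5}k$. Define

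$$\mathcal I:=\{i:\ |e_i|\le\ell^3b_i,\ \ |w_i-b_iu_i|\le\ell^{-3}b_i\}.$$

Its complement has mass at most $\ell^{-3}\cdot\ell k+\ell^3\cdot2\ell^{-5}k=3k/\ell^2$.

If $i\in\mathcal I$ and $u_i^TQu_i\ge\ell^{-4}$, then $|Q^{1/2}w_i|\ge\ell^{-3}b_i$. Hence $e_i\neq 0$ and $w_i^TQw_i/|e_i|\ge\ell^{-9}b_i$. Multiply by $x_i$, sum over $i$ and use (4.9). □

Next we bound the slack that an active vertex is expected to have at $U'$. Define $\tau\in(0,\sqrt{2\ell}\,]$, $\sigma_i$ and $\Xi$ by

$$e^{-\tau^2/2}=\frac{k}{n\ell^{38}},\qquad\sigma_i:=\frac{s_i(r_2)}{b_i}=\frac{\nu_2-\langle v_i,\theta\rangle}{b_i}-\langle u_i,r_2\rangle,$$

$$\Xi:=1+|T\nu_2-\nu_2|+(T|a_2|^2)^{1/2}.$$

**Lemma 4.6.** *The set $\mathcal J:=\{i\in\mathcal I:\ T\sigma_i\le\tau/2+3/\ell,\ b_i\ge\ell^3\Xi\}$ has mass at least $k/(2\ell)$.*

*Proof.* From $Tr_2=U/2-Ta_2$ and $\mathbf Er_2=-\mathbf Ea_2$ we get

$$T\sigma_i=\sigma_i+\frac{T\nu_2-\nu_2}{b_i}+\langle u_i,\,r_2-U/2-\mathbf Er_2\rangle+\langle u_i,\,Ta_2-\mathbf Ea_2\rangle .$$

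Taking $Q=u_iu_i^T$ in (4.8) shows that $x_ib_i\le\ell^{36}$ on $\mathcal I$. We remove four subsets of $\mathcal I$, one for each term.

1. By (4.4) and Lemma 4.2, the indices with $\sigma_i>1/\ell$ have mass at most $\ell\,\mathbf E\sum_ix_is_i(r_2)\le\ell\,\mathbf E(f_2-f_1)\le\ell p_2$.

2. By (4.2) and (4.7), the indices with $b_i<\ell^3\Xi$ have mass at most $\ell^3\mathbf E\Xi\le C\ell^3\sqrt V$. For the other indices the second term is at most $\ell^{-3}$.

3. The third term is centered and $\frac12$-Lipschitz. The indices for which it exceeds $\tau/2$ have mass at most $n\ell^{36}e^{-\tau^2/2}=k/\ell^2$.

4. Write $U=W_1$ for a Brownian motion $W$. Itô's formula gives $Ta_2-\mathbf Ea_2=\int_0^1J_t\,dW_t$ with $J_t=\mathbf E[D(Ta_2)(U)\mid W_t]$. The matrix $\Theta:=\int_0^1J_tJ_t^T\,dt$ satisfies $0\preceq\Theta\preceq I$ and $\mathbf E\operatorname{tr}\Theta=\operatorname{Var}(Ta_2)\le\ell^{97}\Gamma$. By (4.8), the indices with $u_i^T\Theta u_i\ge\ell^{-4}$ have mass at most $\ell^{133}\Gamma$. By the martingale inequality, the other indices for which the fourth term exceeds $1/\ell$ have mass at most $n\ell^{36}e^{-\ell^2/2}\le1$.

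By (4.5)–(4.7), each of the four masses is at most $k/\ell^2$. All remaining indices of $\mathcal I$ belong to $\mathcal J$. Hence $\mathbf M(\mathcal J)\ge k/\ell-7k/\ell^2$. □

**Lemma 4.7.** *For $i\in\mathcal J$ we have $\mathbf P\big(u_i^TH_2(U')u_i\ge\ell^{-4}\,\big|\,U\big)\ge c\,\ell^{-1}e^{-\tau^2/6}$.*

*Proof.* All expectations in this proof are conditional on $U$. The variable $\xi:=\langle u_i,U'-U/2\rangle$ has law $\mathcal N(0,\frac34)$, with density $\varphi_\xi$. The vector $U'_t:=U'+(t-\xi)u_i$ is independent of $\xi$. Put

$$q:=u_i^TH_2u_i,\qquad\psi(t):=\mathbf E\langle u_i,a_2(U'_t)\rangle,\qquad t_0:=\tau/2+5/\ell .$$

Then $\psi$ is Lipschitz, and $\psi'(t)=\mathbf Eq(U'_t)\ge0$ for almost all $t$.

By (4.2), $|\nu_2(U'_{t_0})-\nu_2(U')|\le|t_0-\xi|\,(|a_2(U')|+|t_0-\xi|)$. The expectation of the right side is at most $C\ell\,\Xi\le C\ell^{-2}b_i$. As slacks are non-negative,

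$$0\le\mathbf E\sigma_i(U'_{t_0})\le T\sigma_i+C\ell^{-2}-t_0+\psi(t_0)-\mathbf E\psi(\xi).$$

It follows that

$$\frac1\ell\le\psi(t_0)-\mathbf E\psi(\xi)\le\int_{-\infty}^{t_0}\mathbf Eq(U'_t)\,\mathbf P(\xi<t)\,dt .$$

Now $q\le\ell^{-4}+1\{q\ge\ell^{-4}\}$. The first summand contributes at most $\ell^{-4}(t_0+1)\le1/(2\ell)$. The ratio $\mathbf P(\xi<t)/\varphi_\xi(t)$ is increasing, so it is at most $1/\varphi_\xi(t_0)$ for $t\le t_0$. Therefore

$$\mathbf P\big(q(U')\ge\ell^{-4}\big)\ge\frac{\varphi_\xi(t_0)}{2\ell}\ge\frac c\ell\,e^{-\tau^2/6}.\qquad□$$

### 4.4 The lower bound

The lemmas combine into a statement on projections, from which the portfolio result follows.

**Theorem 4.8.** *Let $n$ be large, let $K\subset\mathbb R^n$ be the convex hull of $n$ points, and let $\theta\in\mathbb R^n$. If $V\ge\ell^{140}$, then*

$$\Gamma\ge c\,\ell^{-149}\,V^{4/3}n^{-1/3}.$$

*Proof.* If (4.5) fails, then $\Gamma>\ell^{-140}V$, and the claim follows from $V\le n$. Otherwise we apply (4.8) with $Q=H_2(U')$ and use $P_2H_2P_2\preceq H_2$. Lemmas 4.6 and 4.7 give

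$$\frac k{2\ell}\cdot\frac c\ell\Big(\frac k{n\ell^{38}}\Big)^{1/3}\le\ell^{36}\,\mathbf E\operatorname{tr}\big(H_1(U)H_2(U')\big).$$

The left side is at least $\ell^{-15}k^{4/3}n^{-1/3}$. By Lemma 2.4, (4.6) and $\Gamma\ge1/n$, the right side is at most $5\ell^{134}\Gamma$. Finally, $k\ge V/2$. □

**Theorem 4.9.** *There is an absolute constant $n_0$ with the following property. Under Assumption 2.1, let $X=\Delta_n$ with $n\ge n_0$, and let $\mu,\Sigma,\gamma,S$ be arbitrary. If $\mathcal R_{cl}\ge(\log n)^{150}$, then*

$$\mathcal R_{re}\ge\frac{\mathcal R_{cl}^{4/3}}{n^{1/3}(\log n)^{150}}.$$

*Proof.* We use Lemma 3.1. If $L_0\ge\mathcal R_{cl}/2$, the claim follows from $\mathcal R_{cl}\le n$. Otherwise $V\ge\mathcal R_{cl}/2$, and Theorem 4.8 applies because $K$ is a linear image of $\Delta_n$. □

## 5 Markets attaining the bounds

We now show that neither exponent can be improved.

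### 5.1 Long-only markets

Independent and identically distributed assets are extremal. The calculation rests on the classical fact that two standard normal variables with correlation $\rho$ both exceed their upper $p$-quantile with probability about $p^{2/(1+\rho)}$. The same exponent appears in [5].

**Proposition 5.1.** *Let $X=\Delta_n$, $\Sigma=I$ and $\mu\in\mathbb R\mathbf 1$, and suppose that $h:=\gamma\sqrt{S/2}$ lies in $[1,n/\ell^3]$. Then*

$$\frac h{4\sqrt\ell}\le\mathcal R_{cl}\le h\sqrt\ell,\qquad\mathcal R_{re}\le C\ell^4\,\mathcal R_{cl}^{4/3}n^{-1/3}.$$

*Proof.* *Step 1:* Here $K=h\Delta_n$, $a=\Pi_K$ and $L(z)=|z-z_0|^2$ on $K$, where $z_0=h\mathbf 1/n$. Let $z=a(Y/\sqrt2)$. We have $\mathbf E\langle Y,z\rangle\le h\sqrt{2\ell}$, so (4.1) gives $\mathcal R_{cl}\le h\sqrt\ell$.

Let $s$ be the number of positive coordinates of $z$. Integration by parts gives $\mathbf Es-1=\sqrt2\,\mathbf E\langle Y,z\rangle\le2h\sqrt\ell$. As $|z|^2\ge h^2/s$, Jensen's inequality yields

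$$\mathcal R_{cl}\ge\frac{h^2}{1+2h\sqrt\ell}-\frac{h^2}n\ge\frac h{4\sqrt\ell}.$$

*Step 2:* The coordinates of $a(U)$ are $(U^{(i)}-t)_+$, where $t$ is chosen to make their sum equal to $h$. Define $t_1\le\sqrt{2\ell}$ by $n\,\mathbf P(U^{(1)}>t_1)=h\ell^2$. By Chernoff's bound, at least $h\ell^2/2$ coordinates exceed $t_1$, except with probability $e^{-\ell^2/8}$. In that case $t\ge t_2:=t_1-2/\ell^2>0$.

By symmetry $L_0=0$, so $\mathcal R_{re}\le\mathbf E\langle a(U),a(U')\rangle$. The inequality $y_+y'_+\le(\frac{y+y'}2)_+^2$ gives

$$\mathcal R_{re}\le n\,\mathbf E\Big(\frac{U^{(1)}+U'^{(1)}}2-t_2\Big)_+^2+2h^2e^{-\ell^2/8}\le Cn\,e^{-2t_1^2/3}+\frac1n,$$

because the average has variance $\frac34$. By Mills' ratio, $e^{-t_1^2/2}\le C\ell^{5/2}h/n$. Hence $\mathcal R_{re}\le C\ell^{10/3}h^{4/3}n^{-1/3}$, and Step 1 completes the proof. □

**Remark 5.2.** *Take $\gamma=1$ and $2\le S\le n^2/\ell^6$ in this market. Up to logarithms, the classical estimator loses $S^{-1/2}$ in the objective, while the resampled one loses at most $(nS)^{-1/3}$.*

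### 5.2 General constraints

Additional linear constraints can create many more vertices, and then the quadratic bound is attained.

**Proposition 5.3.** *For each integer $1\le j\le n/\ell^5$ there is a market with $\Sigma=I$, $\mu=0$ and a polytope $X\subset\Delta_n$ such that*

$$cj/\sqrt\ell\le\mathcal R_{cl}\le j,\qquad\mathcal R_{re}\le C\ell^2\,\mathcal R_{cl}^2/n .$$

*Proof.* Let $d:=\lfloor(n-1)/j\rfloor\ge\ell^4$. Let $K_0\subset\mathbb R^d$ be the convex hull of $0$ and $n^{50}$ independent uniformly distributed unit vectors $v_i$. With $a=\Pi_{K_0}$ and normal vectors in $\mathbb R^d$, put

$$\rho_{cl}:=\mathbf E\big[|a(Y/\sqrt2)|^2\,\big|\,K_0\big]\le1,\qquad\rho_{re}:=\mathbf E\big[\langle a(U),a(U')\rangle\,\big|\,K_0\big]\ge0 .$$

For a unit vector $u$, the density of $\langle v_1,u\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$. For fixed $s>0$ this gives

$$\mathbf P\big(\langle v_1,u\rangle>s\sqrt{\ell/d}\,\big)=n^{-s^2/2+o(1)}.\tag{5.1}$$

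*Step 1:* Outside an event of probability $Ce^{-c\ell^2}$, the squared norms of $U$, $U'$ and $U+U'$ are $d$, $d$ and $3d$, up to factors $1\pm1/\ell$. By (5.1), with probability at least $1-1/n$,

$$\max_i\langle v_i,U\rangle\ge9.6\sqrt\ell,\qquad\max_i\langle v_i,U'\rangle\ge9.6\sqrt\ell,\qquad\max_i\langle v_i,U+U'\rangle<18\sqrt\ell .$$

On this event the sets $J:=\{i:\langle v_i,U\rangle\ge9\sqrt\ell\}$ and $J':=\{i:\langle v_i,U'\rangle\ge9\sqrt\ell\}$ are disjoint. Every vertex of the smallest face containing $a(U)$ maximizes $\langle\cdot,U-a(U)\rangle$ over $K_0$, and $|a(U)|\le1$. Hence $a(U)$ is the projection of $U$ onto $\operatorname{conv}(v_i:i\in J)$. The same holds for $U'$ and $J'$.

Let $P$ project onto $\operatorname{span}(U,U')$. Condition on $U$, $U'$ and all $Pv_i$, which determine the event and both index sets. Changing the signs of $(I-P)v_i$ for all $i\in J'$ preserves the conditional law. It leaves $a(U)$ unchanged and reverses $(I-P)a(U')$. So the components orthogonal to $U$ and $U'$ contribute zero on this event, and

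$$\mathbf E\rho_{re}\le\mathbf E\max_i|Pv_i|^2+1/n\le C\ell/d .$$

*Step 2:* By (5.1), with probability $1-o(1)$ all inner products of distinct $v_i$ are at most $15\ell^{-3/2}$ in absolute value. As in Step 1, with probability $1-o(1)$ the smallest face containing $a(Y/\sqrt2)$ does not contain $0$. By integration by parts, its expected dimension is $\sqrt2\,\mathbf E\langle Y,a(Y/\sqrt2)\rangle\le15\sqrt\ell$.

Markov's inequality and Carathéodory's theorem now show that, with probability $\frac12-o(1)$, the point $a(Y/\sqrt2)$ is a convex combination of at most $31\sqrt\ell$ of these nearly orthogonal unit vectors. Its squared norm is then at least $(31\sqrt\ell)^{-1}-15\ell^{-3/2}$. Thus $\mathbf E\rho_{cl}\ge c/\sqrt\ell$.

*Step 3:* For a small constant $c'>0$, the expectation of $\rho_{cl}-c'd\,\ell^{-3/2}\rho_{re}$ is at least $c/(2\sqrt\ell)$. So some realization of $K_0$ satisfies $\rho_{cl}\ge c/(2\sqrt\ell)$ and $\rho_{re}\le C\ell^{3/2}\rho_{cl}/d$.

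Embed the product $K_0^j$ in $\mathbf 1^\perp$ by a linear isometry. Set $X:=\mathbf 1/n+K_0^j/h$, with $h=\gamma\sqrt{S/2}$ so large that $X\subset\Delta_n$. The projection acts on each factor separately, hence $\mathcal R_{cl}=j\rho_{cl}$ and $\mathcal R_{re}=j\rho_{re}$. The claim follows from $1/d\le Cj/n\le C\sqrt\ell\,\mathcal R_{cl}/n$. □

## 6 Summary

We have compared the resampled and the classical portfolio estimator under normal returns, known covariance and a quadratic objective. Fix $0<\kappa<1$ and consider markets with $\mathcal R_{cl}=n^{\kappa+o(1)}$. Theorem 4.9 and Propositions 3.2, 5.1 and 5.3 give the following exact exponents.

| Feasible set | Smallest possible $\mathcal R_{re}$ | Largest possible $\mathcal R_{cl}/\mathcal R_{re}$ |
|---|---|---|
| Long-only | $n^{(4\kappa-1)/3+o(1)}$ | $n^{(1-\kappa)/3+o(1)}$ |
| Arbitrary polytope | $n^{2\kappa-1+o(1)}$ | $n^{1-\kappa+o(1)}$ |

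Among all long-only markets with $\mathcal R_{cl}\ge(\log n)^{150}$, the largest gain is $n^{1/3+o(1)}$. It is reached by taking $h=\ell^{151}$ in Proposition 5.1.

We have not proved the long-only bound for smaller classical regrets. It also remains open how the exponents change when the covariance matrix is estimated and resampled, or when risk enters the objective as a standard deviation, as in [17].

## References

[1] Anderson, E. and Nguyen, H., When can we improve on sample average approximation for stochastic optimization?, *arXiv:1907.08334*, 2019.

[2] Bauschke, H. H. and Combettes, P. L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, *Springer, New York*, 2011.

[3] Breiman, L., Bagging predictors, *Machine Learning*, **24**, 1996.

[4] Bühlmann, P. and Yu, B., Analyzing bagging, *The Annals of Statistics*, **30**, 2002.

[5] Chatterjee, S., Chaos, concentration, and multiple valleys, *arXiv:0810.4221*, 2008.

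[6] Fletcher, J. and Hillier, J., An examination of resampled portfolio efficiency, *Financial Analysts Journal*, **57**, 2001.

[7] Frahm, G., A theoretical foundation of portfolio resampling, *Theory and Decision*, **79**, 2015.

[8] Jorion, P., Portfolio optimization in practice, *Financial Analysts Journal*, **48**, 1992.

[9] Koren, T. and Levy, K., Fast rates for exp-concave empirical risk minimization, *Advances in Neural Information Processing Systems*, **28**, 2015.

[10] Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C., Precise asymptotics of bagging regularized M-estimators, *arXiv:2409.15252*, 2024.

[11] Lam, H., On the impossibility of statistically improving empirical optimization: a second-order stochastic dominance perspective, *arXiv:2105.13419*, 2021.

[12] Ledoux, M., The Concentration of Measure Phenomenon, *American Mathematical Society, Providence*, 2001.

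[13] Meyer, M. and Woodroofe, M., On the degrees of freedom in shape-restricted regression, *The Annals of Statistics*, **28**, 2000.

[14] Michaud, R. O., Efficient Asset Management, *Harvard Business School Press, Boston*, 1998.

[15] Nualart, D., The Malliavin Calculus and Related Topics, Second Edition, *Springer, Berlin*, 2006.

[16] Revuz, D. and Yor, M., Continuous Martingales and Brownian Motion, Third Edition, *Springer, Berlin*, 1999.

[17] Schöttle, K. and Werner, R., Consistency of robust portfolio estimators, *Working paper*, version of 6 October 2006.
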